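# Where Gaussian equivalence ends: a staircase law in the width for learning from generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Small neural networks trained on the output of a generative model are observed to behave as if their data were Gaussian. In the Gaussian model, whatever cannot be predicted linearly about the latent variables is noise, whereas in the true data it may be fully recoverable. We determine how wide a network must be to exploit this difference. Our lower bounds hold for every Lipschitz generator, of any depth and with any weights, observed under small Gaussian noise and labelled by a random teacher acting on $D$ latent variables. They are uniform over the student's weights and activations, and hence over training algorithms and sample sizes. First, the best test error of networks of any depth with $o(D)$ first-layer units is exactly the Bayes error of the Gaussian model. Second, two-layer networks of width $o(D^{k+1})$ cannot go below an explicit value $\epsilon_k$ that depends on the generator only through its second moments. Third, every level $\epsilon_k$ is attained for invertible one-layer generators at small noise, so that their optimal error is an exact staircase in $\log(\text{width})/\log D$. The proofs rest on a graded form of Gaussian equivalence, derived from a self-averaging property of Stein kernels.

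## 1 Introduction

A student network $\phi$ predicts a label $y$ from an input $x\in\mathbb R^N$ and is judged by its test error
$$\mathsf{pmse}(\phi)=\tfrac12\,\mathbb E\,(y-\phi(x))^2 .$$
Which features of the data does this error depend on? Goldt et al. (2022) proposed that only second moments matter when the inputs come from a deep generative network. They proved a central limit theorem for one-layer generators, and found that Gaussian predictions match experiments with GANs and normalising flows. Their students have either a bounded number of trained hidden units or fixed features.

This equivalence cannot hold for all students. In the Gaussian model the label is a noisy function of the input, so the error has a positive floor. Goldt et al. note this obstruction to perfect learning in their Appendix C. A normalising flow, however, is invertible, and a large enough network can undo it. At some intermediate size, a network must start to use more than the covariance of its data. In this paper we locate that size and describe what happens beyond it.

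**The data model.** Let $c\in\mathbb R^{D_0}$ and $\xi\in\mathbb R^N$ be independent standard Gaussian vectors, and set
$$x=\mathcal G(c)+s\,\xi,\qquad z=\mathcal H(c,\xi)\in\mathbb R^D,\qquad y=\tilde f(\nu),\qquad \nu=U^\top z\in\mathbb R^M. \tag{1}$$
Here $\mathcal G$ is a Lipschitz generator and $s$ is a noise level. The columns $u_1,\dots,u_M$ of $U$ are random teacher weights, and $M$ is fixed. The main case is $z=c$, which is the deep hidden manifold of Goldt et al. with noisy inputs. A general Lipschitz map $\mathcal H$ lets the teacher act on other features, as in Loureiro et al. (2021). Throughout, $\mathbb E$ and $\|\cdot\|_p$ refer to $(c,\xi)$ with the teacher fixed, and $\mathbb E_U$ averages over the teacher.

**The students that we analyse.** Let $\mathcal S(K,m)$ be the set of functions
$$\phi(x)=\sum_{j=1}^K g_j(W_jx),\qquad W_j\in\mathbb R^{m\times N}, \tag{2}$$
where the $g_j$ are arbitrary Borel functions with $\mathbb E\,g_j(W_jx)^2<\infty$. The class $\mathcal S(K,1)$ contains the two-layer networks of width $K$. The class $\mathcal S(1,m)$ contains the networks of any depth whose first layer has $m$ units. We study
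$$\mathsf{opt}(K,m)=\inf_{\phi\in\mathcal S(K,m)}\mathsf{pmse}(\phi).$$
The infimum is taken after the teacher is drawn and places no bound on the weights. A lower bound on it therefore applies to every training algorithm, with any amount of data.

**Visible and hidden fields.** Write $\Omega=\mathbb E\,xx^\top$, $\Phi=\mathbb E\,xz^\top$ and $\Lambda=\Phi^\top\Omega^{-1}$. The best linear estimate of $z$ is $\Lambda x$, with residual $r=z-\Lambda x$. Accordingly,
$$\nu=\lambda+\rho,\qquad \lambda=U^\top\Lambda x,\qquad \rho=U^\top r .$$
We call $\lambda$ the *visible* field and $\rho$ the *hidden* field. Their strengths are
$$q_D=\tfrac1D\operatorname{tr}(\Phi^\top\Omega^{-1}\Phi),\qquad \Delta_D=\tfrac1D\,\mathbb E|r|^2,$$
with limits $q$ and $\Delta$. When $z=c$ we have $q+\Delta=1$.

Let $\mu_n$ be the squared norm of the degree-$n$ Hermite component of $\tilde f$ under $\mathcal N(0,(q+\Delta)I_M)$. Define
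$$\epsilon_k=\frac12\sum_{n\ge0}\mu_n\;\mathbb P\big(\mathrm{Binomial}(n,\theta)>k\big),\qquad \theta=\frac{\Delta}{q+\Delta}. \tag{3}$$
If $(x,z)$ were jointly Gaussian, $\rho$ would be independent of $x$, and $\epsilon_0$ would be the limiting Bayes error.

We write $a\ll b$ if $s^{-C}a/b\to0$ for every constant $C$. At fixed noise this just means $a=o(b)$. Our central result is the following. Its assumptions are listed in Secs. 2.1 and 3.

**Theorem 1 (Staircase law).** *Assume A1–A5, fix an integer $k\ge0$ and let $D\to\infty$. The following hold in probability over the teacher.*

*(a) If $M\le m\ll D$, then $\mathsf{opt}(1,m)\to\epsilon_0$. If $K\to\infty$ and $K\ll D$, then $\mathsf{opt}(K,1)\to\epsilon_0$.*

*(b) If $Km^{k+1}\ll D^{k+1}$, then $\mathsf{opt}(K,m)\ge\epsilon_k-o(1)$.*

*(c) If the model is one-layer decodable (Sec. 3.2), $K/D^k\to\infty$ and $K\ll D^{k+1}$, then $\mathsf{opt}(K,1)\to\epsilon_k$.*

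The theorem has three consequences.

1. Below linear width, the Gaussian model gives the exact optimal error for every Lipschitz generator, whatever the depth of the student.
2. If $\tilde f$ is not a polynomial, then every $\epsilon_k$ is positive. No two-layer network of polynomial width then learns perfectly, for any such generator.
3. For the hidden manifold with an invertible activation, the optimal two-layer error at small noise is known at every width $D^\kappa$ with non-integer $\kappa>0$. It can drop only at the widths $D,D^2,D^3,\dots$ (Sec. 4).

**Further related work.** The hidden manifold was introduced by Goldt et al. (2020). Hu and Lu (2023) proved Gaussian equivalence for random features. Montanari and Saeed (2022) proved it for empirical risk minimisation, assuming a central limit theorem over the admissible weights. Gheissari and Jagannath (2025) proved it for online SGD on mixtures of product measures. Seddik et al. (2020) treated Gram matrices of Lipschitz-generated data. Failures of the equivalence are analysed by Wen et al. (2025) and Yaakoubi et al. (2026). These results concern spectra or specified estimators with a bounded number of trained directions. They do not limit what a network of growing width can achieve.

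Ghorbani et al. (2021) found a staircase for networks with a random, frozen first layer, whose steps are polynomials in the input. Here all weights are optimised, and the steps are polynomials in the hidden field whose coefficients are arbitrary functions of the visible field.

Theorem 1 also gives a depth separation. Eldan and Shamir (2016), Daniely (2017), Safran et al. (2024), Bortolotto et al. (2026) and the preprint arXiv:2612.41251 prove exponential lower bounds for particular targets and distributions, several of them under bounds on the weights. We do not improve those rates. The closest target to ours is $\mathrm{ReLU}(x^\top Ax)$ on the sphere, for which Nichani et al. (2023) show that either the width or the weights must be superpolynomial. To our knowledge, earlier work gives neither a lower bound valid for all Lipschitz generators nor the exact limiting error in (c).

## 2 The Graded Gaussian Equivalence Theorem

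### 2.1 Statement of the theorem

We make the following assumptions.

- **A1) Lipschitz maps:** $\mathcal G$ and $\mathcal H$ have mean zero and are $L_0$-Lipschitz, for a fixed $L_0\ge1$.
- **A2) Noise:** $0<s\le1$, and $s=D^{-o(1)}$ as $D\to\infty$.
- **A3) Random teacher:** the entries of $\sqrt D\,U$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.

Nothing is assumed about $N$, $D_0$ or the architecture of the generator. For functions $\chi(\lambda,\rho)$ on $\mathbb R^{2M}$, define the raising operators
$$\partial_i^*\chi=\rho_i\,\chi-\Delta_D\,\frac{\partial\chi}{\partial\rho_i},\qquad i=1,\dots,M. \tag{4}$$

**Theorem 2 (Graded Gaussian Equivalence Theorem).** *Assume A1–A3. Fix $k\ge1$, indices $i_1,\dots,i_k$ and $\chi\in C_c^\infty(\mathbb R^{2M})$. Let $\psi=(\partial^*_{i_1}\cdots\partial^*_{i_k}\chi)(\lambda,\rho)$. Then*
$$\mathbb E_U\sup_{\substack{\phi\in\mathcal S(K,m)\\ \|\phi(x)\|_2\le1}}\big|\mathbb E[\phi(x)\psi]\big|\;\le\;C s^{-C}\left[\Big(\frac{Km^k}{D^k}\Big)^{1/4}+D^{-1/(2k)}\right]^{1/(k+2)}, \tag{5}$$
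*where $C$ depends only on $k$, $M$, $\chi$, $L_0$ and the law in A3.*

The proof is in Appendix A.

### 2.2 Discussion

If $\rho$ were $\mathcal N(0,\Delta_DI_M)$ and independent of $x$, Gaussian integration by parts would give $\mathbb E[\phi\psi]=0$ for every $\phi$. The case $k=1$ therefore says that students with $Km\ll D$ experience the hidden field as independent Gaussian noise. For larger $k$, the functions $\psi$ span the Hermite components of degree at least $k$ in $\rho$. The equivalence can thus be lost only one degree at a time, and each degree costs a factor $D$ in width.

The theorem does not claim that the student's pre-activations are Gaussian. That is false for arbitrary weights, since a unit may read a single pixel. The statement is thus different from the conjecture of Goldt et al. on trained pre-activations, and it does not give finite-sample learning curves.

The proof integrates by parts $k$ times. This turns $\mathbb E[\phi\psi]$ into a pairing of $\nabla^k\phi$ with a random tensor that is spread over about $D^k$ dimensions. But $\nabla^k\phi$ stays in a subspace of dimension $Km^k$. Counting dimensions in this way is the method of partial derivatives (Nisan and Wigderson, 1996). Integration by parts with Stein kernels goes back to Chatterjee (2009) and Nourdin and Peccati (see their 2012 book), and Fathi (2021) studies higher-order kernels. The work here is to show that the tensor is spread out for every Lipschitz generator, and to integrate by parts $k$ times when the generator has only one derivative.

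Assumption A2 concerns only the law of the inputs, and the label may be a deterministic function of $x$. For example, a noiseless flow $x=\mathcal F(z)$ with Lipschitz inverse is covered whenever its output has the law of some $\mathcal G(c)+s\xi$: take $\mathcal H=\mathcal F^{-1}(\mathcal G(c)+s\xi)$. Assumption A1 excludes diverging eigenvalues of $\Omega$. Since $\mathcal S(K,m)$ is invariant under invertible affine maps of $x$, it is enough that A1 and A2 hold after such a map. Appendix C shows that none of A1–A3 can be dropped.

## 3 Optimal test error on data from deep generators

We add two assumptions.

- **A4) Teacher function:** $\tilde f$ is fixed, Borel, continuous almost everywhere and of polynomial growth.
- **A5) Limits:** $q_D\to q$ and $\Delta_D\to\Delta>0$.

Both sequences are bounded by $L_0^2$, so up to subsequences A5 only asks that $z$ is not linearly recoverable.

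Let $P^*=\mathcal N(0,qI_M)\otimes\mathcal N(0,\Delta I_M)$, with expectation $\mathbb E^*$. With $h_\alpha$ the normalised Hermite polynomials and $\zeta\sim\mathcal N(0,I_M)$, define
$$f_k(\lambda,\rho)=\sum_{|\alpha|\le k}\hat f_\alpha(\lambda)\,h_\alpha(\rho/\sqrt\Delta),\qquad \hat f_\alpha(\lambda)=\mathbb E_\zeta\big[\tilde f(\lambda+\sqrt\Delta\,\zeta)\,h_\alpha(\zeta)\big].$$
This is the projection in $L^2(P^*)$ of $\tilde f(\lambda+\rho)$ onto functions of degree at most $k$ in $\rho$. It is continuous and of polynomial growth. We write $y_k=f_k(\lambda,\rho)$ for its value on the true data.

Let $b_j$ be the squared norm of the component of degree exactly $j$ in $\rho$. If $\rho'$ is a $t$-correlated Gaussian copy of $\rho$, two applications of Mehler's formula give
$$\sum_j b_jt^j=\mathbb E^*\big[\tilde f(\lambda+\rho)\tilde f(\lambda+\rho')\big]=\sum_n\mu_n(1-\theta+\theta t)^n. \tag{6}$$
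Comparing coefficients with (3), we find
$$\epsilon_k=\tfrac12\sum_{j>k}b_j=\tfrac12\,\mathbb E^*\big(\tilde f(\lambda+\rho)-f_k\big)^2.$$

### 3.1 The lower bound

**Proposition 3.** *Assume A1–A5 and $Km^{k+1}\ll D^{k+1}$. Then, in probability,*
$$\sup_{\phi\in\mathcal S(K,m),\ \|\phi\|_2\le1}\big|\mathbb E[\phi(x)(y-y_k)]\big|\to0 . \tag{7}$$
*Moreover, there are random variables $e_D\to0$ in probability such that, for all $\phi\in\mathcal S(K,m)$,*
$$\Big|\mathsf{pmse}(\phi)-\epsilon_k-\tfrac12\|\phi-y_k\|_2^2\Big|\le e_D\big(1+\|\phi-y_k\|_2\big). \tag{8}$$

The proof is in Appendix B. Minimising over $\|\phi-y_k\|_2$ in (8) gives $\mathsf{opt}(K,m)\ge\epsilon_k-e_D-e_D^2/2$, which is Theorem 1(b). Equation (8) also shows that any student reaching $\epsilon_k$ computes approximately $y_k$.

The bound extends to infinite width. Let $\phi=\int g_a(w_a\cdot x)\,d\pi(a)$ for a probability measure $\pi$, and put $B^2=\int\|g_a(w_a\cdot x)\|_2^2\,d\pi(a)$. Sampling $K$ units from $\pi$ approximates $\phi$ with mean squared error at most $B^2/K$ (Maurey's argument; see Barron, 1993). Taking $K=\lceil BD^{(k+1)/2}\rceil$ shows that $\mathsf{pmse}(\phi)\ge\epsilon_k-o(1)$ whenever $B^2\ll D^{k+1}$. In particular, mean-field networks with bounded activations and bounded output weights cannot beat the Gaussian floor $\epsilon_0$.

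The first step of the staircase does not depend on the quadratic loss.

**Corollary 4.** *Assume A1–A3, A5 and $M\le m\ll D$. Let $\mathcal A$ be a finite set of decisions, with losses $\ell_a(\nu)$ that each satisfy A4. Then, in probability,*
$$\inf_{W\in\mathbb R^{m\times N},\ g:\mathbb R^m\to\mathcal A}\mathbb E\,\ell_{g(Wx)}(\nu)\;\to\;\mathbb E^*\min_{a\in\mathcal A}\mathbb E^*[\ell_a(\lambda+\rho)\mid\lambda].$$

### 3.2 The upper bound

We call the model *one-layer decodable* if, for every $\eta>0$ and $p\ge2$, there is a constant $n_0$ with the following property. For all large $D$ there are vectors $a_i\in\mathbb R^N$, $b_i\in\mathbb R^D$ and polynomials $\pi_i$ of degree at most $n_0$ such that
$$\hat z(x)=\sum_{i\le n_0D}b_i\,\pi_i(a_i\cdot x)\qquad\text{satisfies}\qquad \|z-\hat z\|_p\le\eta\sqrt D. \tag{9}$$

Fix a smooth, non-polynomial activation $g$ whose derivatives of all orders have polynomial growth, such as $\operatorname{erf}$ or $\tanh$. Let $\mathsf{opt}_g(K)\ge\mathsf{opt}(K,1)$ be the best error of the networks $\sum_{j\le K}v_j\,g(w_j\cdot x+b_j)$.

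**Proposition 5.** *Assume A1–A5 and $K/D^k\to\infty$. If $k=0$, or if the model is one-layer decodable, then $\limsup\mathbb E_U\,\mathsf{opt}_g(K)\le\epsilon_k$.*

Together with Theorem 1(b), this proves Theorem 1(c) and the second claim of (a), even with the activation fixed to $g$. For the first claim of (a), the student $y_0=\hat f_0(\lambda)$ lies in $\mathcal S(1,M)$, and its error tends to $\epsilon_0$ by Lemma 9 below.

## 4 Examples

**Example 1 (Hidden manifold).** Let $z=c$ and $x=\sigma(Ac)+s\xi$, with $s\to0$ subject to A2. Suppose that $A\in\mathbb R^{N\times D}$ has unit rows and $C^{-1}I\preceq A^\top A\preceq CI$, so that $N=O(D)$. Let $\sigma$ be Lipschitz, strictly increasing and centred under the standard Gaussian law.

This model is one-layer decodable. For $a\sim\mathcal N(0,1)$, the law of $\sigma(a)$ has exponential moments, so polynomials are dense in its $L^p$ space. Choose a polynomial $\pi$ with $\|\pi(\sigma(a))-a\|_p$ small, and put $\hat z=(A^\top A)^{-1}A^\top\pi(x)$. By Minkowski's inequality,
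$$\|z-\hat z\|_p\le C'\sqrt N\,\|a-\pi(\sigma(a)+s\xi_1)\|_p ,$$
and the effect of $s$ vanishes in the limit. Theorem 1(c) therefore applies under A5. For orthogonal $A$ we have $q=(\mathbb E\,a\sigma(a))^2/\mathbb E\,\sigma(a)^2$, and $\Delta=1-q$ is positive unless $\sigma$ is affine.

**Example 2 (Three-layer teacher on Gaussian inputs).** Let $x=\xi$ and $z=\sigma(Ax)$. Suppose that $A\in\mathbb R^{D\times N}$ has unit rows and bounded operator norm, and that $\sigma$ is Lipschitz, centred and not affine. Approximating $\sigma$ by a polynomial gives (9). Hence (3) is the exact error with which two-layer networks approximate the three-layer network $\tilde f(U^\top\sigma(Ax))$. Here $q=(\mathbb E\,a\sigma(a))^2$ and $\Delta=\mathbb E\,\sigma(a)^2-q$.

**Example 3 (Normalising flows).** Let $z=c$ and let $\mathcal G:\mathbb R^D\to\mathbb R^D$ be a uniformly bi-Lipschitz bijection of any depth. Let $s\to0$ subject to A2, and let $\tilde f$ be Lipschitz. The student $\tilde f(U^\top\mathcal G^{-1}(x))\in\mathcal S(1,D)$ has expected error $O(s^2)$. With $M\le m\ll D$ first-layer units, the best error is $\epsilon_0$. The threshold in Theorem 1(a) is thus sharp, up to factors $D^{o(1)}$, for every such flow with $\epsilon_0>0$.

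**Explicit steps.** For $M=1$ and $\tilde f=\operatorname{sign}$, equation (6) gives
$$\sum_{k\ge0}\epsilon_kt^k=\frac{\arccos(1-\theta+\theta t)}{\pi(1-t)},\qquad\text{so that}\qquad \epsilon_k\sim\sqrt{\frac{2\theta}{\pi^3k}}$$
by Karamata's Tauberian theorem. In Examples 1 and 2, a two-layer network therefore needs width of order $D^k$, with $k\sim2\theta/(\pi^3\epsilon^2)$, to reach a small fixed error $\epsilon$. With one more layer, a function of $U^\top\hat z$ reaches any fixed error using $O(D)$ first-layer units.

For deep generators, the bound (b) need not be tight when $k\ge1$. We leave the exact curve in that case open, as well as the shape of the transitions at $K\asymp D^k$.

## A Proof of the Graded Gaussian Equivalence Theorem

We first state a version for smooth students that needs no noise (Theorem 6). We then deduce Theorem 2 from it, and finally prove Theorem 6.

Throughout, $\omega$ is a standard Gaussian vector in $\mathbb R^n$, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|_{U,p}$ for the $L^p$ norm over both the teacher and the Gaussian variables. Suprema and infima over students are measurable in $U$, because they run over fixed subsets of a separable $L^2$ space.

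Let $P_tF(\omega)=\mathbb E'F(\omega_t)$ be the Ornstein–Uhlenbeck semigroup, where $\omega_t=e^{-t}\omega+\sqrt{1-e^{-2t}}\,\omega'$ and $\omega'$ is an independent copy of $\omega$. Let $H^1$ be the Gaussian Sobolev space. It contains every locally Lipschitz $F$ with $F,\nabla F\in L^2$. We use five standard facts, for $p\ge2$ and with constants independent of all dimensions.

- **(T1)** The $L^p$ Poincaré inequality (Pisier, 1986): $\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p$ for scalar $F$, with $C_2=1$.
- **(T2)** For vector-valued $F\in H^1$, $\|F-P_tF\|_2\le\sqrt t\,\|\nabla F\|_2$. For bounded $F$, $\nabla P_tF=\beta_t\,\mathbb E'[F(\omega_t)\omega'^\top]$, where $\beta_t=(e^{2t}-1)^{-1/2}\le t^{-1/2}$. Bessel's inequality then gives $|\nabla P_tF|\le\beta_t\sup|F|$.
- **(T3)** The covariance identity (Chatterjee, 2009; Nourdin and Peccati, 2012): $\operatorname{Cov}(F,G)=\int_0^\infty e^{-t}\,\mathbb E[\nabla F\cdot P_t\nabla G]\,dt$ for $F,G\in H^1$.
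- **(T4)** Meyer's inequality (Nualart, 2006, Sec. 1.5): the adjoint $\delta$ of $\nabla$ satisfies $\|\delta(w)\|_p\le C_p(\|w\|_p+\|\nabla w\|_p)$ for vector fields $w$.
- **(T5)** The Hanson–Wright inequality (Rudelson and Vershynin, 2013): under A3, for fixed $A\in\mathbb R^{D\times D}$, $\|u_i^\top Au_j-\delta_{ij}\operatorname{tr}A/D\|_{U,p}\le C_p|A|/D$.

The event $\mathcal E=\{\max_i|u_i|\le2\}$ has probability at least $1-C/D$, by (T5) with $A=I$.

### A.1 A version for smooth students

**Theorem 6.** *Assume A3. Let $X:\mathbb R^n\to\mathbb R^N$ and $Z,R:\mathbb R^n\to\mathbb R^D$ be centred and $L$-Lipschitz, with $L\ge1$, $\mathbb E\,XR^\top=0$ and $\mathbb E\,ZR^\top=0$. Define $\partial_i^*$ by (4) with $\Delta'=\mathbb E|R|^2/D$ in place of $\Delta_D$, and put*
$$\psi'=(\partial^*_{i_1}\cdots\partial^*_{i_k}\chi)(U^\top Z,U^\top R).$$
*Let $\mathcal F_d$ be the set of $\varphi\in C^\infty(\mathbb R^N)$ such that $\|\nabla^j\varphi(X)\|_2\le1$ for $0\le j\le k+1$, and such that $\nabla^k\varphi$ takes values in some subspace of dimension at most $d$. Then*
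$$\mathbb E_U\Big[\mathbf 1_{\mathcal E}\sup_{\varphi\in\mathcal F_d}|\mathbb E[\varphi(X)\psi']|\Big]\le CL^C\Big[(d/D^k)^{1/4}+D^{-1/(2k)}\Big],$$
*where $C$ depends only on $k$, $M$, $\chi$ and the law in A3.*

### A.2 Proof of Theorem 2

The idea is to spend a small part of the noise on smoothing the student. Let $\omega=(c,\xi)$, let $0<\eta\le1/2$, and put $\kappa=\sqrt{1-\eta^2}$.

By (T1), $\operatorname{Cov}(z)\preceq L_0^2I$. Since $\operatorname{Cov}(z)=\Lambda\Omega\Lambda^\top+\operatorname{Cov}(r)$ and $\Omega\succeq s^2I$, both $s\Lambda$ and $\Xi=\mathbb E\,r\xi^\top$ have operator norm at most $L_0$. Define
$$X=\mathcal G(c)+s\kappa\xi,\qquad Z=\Lambda X,\qquad R=r+\frac{1-\kappa}{\kappa}\,\Xi\xi .$$
These maps are centred and $(C/s)$-Lipschitz. From $\mathbb E\,xr^\top=0$ we get
$$\mathbb E\,XR^\top=-s(1-\kappa)\Xi^\top+s\kappa\,\frac{1-\kappa}{\kappa}\,\Xi^\top=0,$$
and hence also $\mathbb E\,ZR^\top=0$. So Theorem 6 applies to $(X,Z,R)$.

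The differences $Z-\Lambda x$ and $R-r$ are linear maps of $\xi$ with operator norm at most $C\eta^2$. Thus $|\Delta'-\Delta_D|\le C\eta^2$, and $\|\psi-\psi'\|_2\le C\eta^2$ on $\mathcal E$.

Let $Q$ be the Ornstein–Uhlenbeck operator acting on $\xi$ alone, at time $-\log\kappa\le\eta^2$. On $\mathcal E$, the function $\psi'$ is $C$-Lipschitz in $\xi$, so (T2) gives $\|\psi'-Q\psi'\|_2\le C\eta$. The operator $Q$ is self-adjoint, and
$$Q[\phi(x)]=\bar\phi(X),\qquad\text{where}\qquad \bar\phi(a)=\mathbb E'\phi(a+s\eta\xi').$$
For $\|\phi(x)\|_2\le1$ we therefore have, on $\mathcal E$,
$$|\mathbb E[\phi(x)\psi]|\le|\mathbb E[\bar\phi(X)\psi']|+C\eta. \tag{A.1}$$

The density of $x$ at $a$ is at least $c_1\exp(-(|a|+c_2)^2/2s^2)$, for some model-dependent $c_1,c_2>0$. Since $s\eta<s$, the smoothing of any square-integrable function of $x$ is finite and $C^\infty$. Its derivatives are rescaled Hermite coefficients, so Bessel's inequality gives
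$$|\nabla^j\bar\phi(a)|^2\le j!\,(s\eta)^{-2j}\,\mathbb E'\phi(a+s\eta\xi')^2.$$
As $X+s\eta\xi'$ has the law of $x$, it follows that $\|\nabla^j\bar\phi(X)\|_2\le\sqrt{j!}\,(s\eta)^{-j}$.

The smoothing of $g_j(W_j\,\cdot)$ is again a function of $W_ja$. Its $k$-th derivative lies in the $k$-th tensor power of the row space of $W_j$. Hence $\nabla^k\bar\phi$ takes values in a subspace of dimension at most $Km^k$, and
$$(s\eta)^{k+1}\bar\phi/\sqrt{(k+1)!}\in\mathcal F_{Km^k}.$$

Let $\gamma$ denote the square bracket in (5). On $\mathcal E$ we use (A.1) and Theorem 6, and off $\mathcal E$ we use $|\psi|\le C$. The left side of (5) is then at most
$$Cs^{-C}\eta^{-(k+1)}\gamma+C\eta+C/D .$$
Take $\eta=\gamma^{1/(k+2)}$ if this is at most $1/2$. Otherwise (5) follows directly from $|\psi|\le C$. ∎

### A.3 Proof of Theorem 6

#### A.3.1 Stein kernels self-average

For centred $L$-Lipschitz maps $Y:\mathbb R^n\to\mathbb R^{N'}$ and $R:\mathbb R^n\to\mathbb R^D$, define
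$$\Theta=\int_0^\infty e^{-t}P_t(\nabla R)^\top dt\in\mathbb R^{n\times D},\qquad \tau_{Y,R}=\nabla Y\,\Theta\in\mathbb R^{N'\times D}.$$
Then $\|\Theta\|_{\rm op}\le L$, $\|\tau_{Y,R}\|_{\rm op}\le L^2$ and $|\tau_{Y,R}|\le L^2\sqrt D$. By (T3), for $F\in H^1$ and $a\in\mathbb R^D$,
$$\mathbb E[F\;a\cdot R]=\mathbb E[\nabla F\cdot\Theta a]. \tag{A.2}$$
In particular, $\mathbb E\,\tau_{Y,R}=\mathbb E\,YR^\top$. Since $\int_0^\infty e^{-t}\beta_t\,dt=1$, (T2) gives, at every point and for every fixed $a$,
$$|\nabla(\Theta a)|\le L|a|. \tag{A.3}$$

The kernel contains the Jacobian of $Y$, which need not be continuous. The next lemma shows that it concentrates nonetheless. For $R=\omega$ and $p=2$, it is closely related to the bound of Bellec and Zhang (2021) on the variance of a divergence.

**Lemma 7.** *For every $B\in\mathbb R^{N'\times D}$ and $p\ge2$,*
$$\|\langle B,\tau_{Y,R}-\mathbb E\,YR^\top\rangle\|_p\le C_pL^2|B|.$$

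*Proof.* Put $w=\Theta B^\top Y$. For $G\in C_c^\infty$, apply (A.2) with $F=G\,(B^\top Y)_j$ and $a=e_j$, and sum over $j$. This gives
$$\mathbb E[G\,Y^\top BR]=\mathbb E[G\,\langle B,\tau_{Y,R}\rangle]+\mathbb E[\nabla G\cdot w].$$
Hence, almost everywhere,
$$\langle B,\tau_{Y,R}\rangle=Y^\top BR-\delta(w).$$

Applying (T1) to each coordinate and using Minkowski's inequality, we get $\|B^\top Y\|_p+\|BR\|_p\le C_pL|B|$. The gradient of $Y^\top BR$ has norm at most $L|BR|+L|B^\top Y|$. By (T1), $Y^\top BR$ is therefore within $C_pL^2|B|$ of its mean in $L^p$.

Finally, $|w|\le L|B^\top Y|$, and the product rule with (A.3) gives $|\nabla w|\le L|B^\top Y|+L^2|B|$. By (T4), $\|\delta(w)\|_p\le C_pL^2|B|$. ∎

#### A.3.2 Random directions

Write $\tau=\tau_{X,R}$, which has mean zero under the hypotheses of Theorem 6. Let $\partial_v$ denote the derivative in $\omega$ along $v$.

**Lemma 8.** *Let $p\ge2$ and $t>0$.*

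*(i) For any centred $L$-Lipschitz maps $Y,R$ into $\mathbb R^D$,*
$$\big\|u_i^\top\tau_{Y,R}\,u_j-\delta_{ij}\,\mathbb E[Y\cdot R]/D\big\|_{U,p}\le C_pL^2/\sqrt D.$$

*(ii) If $V=P_t\tau\,u_i$ and $\tilde\omega$ is an independent copy of $\omega$, then $\|V(\omega)\cdot V(\tilde\omega)\|_{U,p}\le C_pL^4/\sqrt D$.*

*(iii) If also $v=\Theta u_j$, then $\|\partial_vV\|_{U,2}\le CL^3/\sqrt{tD}$.*

*Proof.* (i) Apply (T5) at fixed $\omega$, and then Lemma 7 with $B=I_D$.

(ii) Let $T=P_t\tau$. The matrix $T(\omega)^\top T(\tilde\omega)$ has Frobenius norm at most $L^4\sqrt D$. By (T5), the inner product is within $C_pL^4/\sqrt D$ of $\langle T(\omega),T(\tilde\omega)\rangle/D$. Now fix $\tilde\omega$ and take $B=T(\tilde\omega)$, so that $|B|\le L^2\sqrt D$. Since $P_t$ contracts $L^p$ and $\mathbb E\tau=0$, Lemma 7 gives $\|\langle B,T\rangle\|_p\le C_pL^4\sqrt D$.

(iii) By (T2), coordinate $l$ of $\partial_vV$ equals $u_i^\top A_lu_j$, where
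$$A_l=\beta_t\,\mathbb E'\big[\tau(\omega_t)^\top e_l\,\omega'^\top\big]\,\Theta(\omega).$$
Bessel's inequality gives $\sum_l|A_l|^2\le\beta_t^2L^6D$. The vector of traces is
$$(\operatorname{tr}A_l)_l=\beta_t\,\mathbb E'\big[\tau(\omega_t)\,\Theta(\omega)^\top\omega'\big],$$
and its norm is at most $\beta_tL^2|\Theta|\le\beta_tL^3\sqrt D$. By (T5),
$$\mathbb E_U|\partial_vV|^2\le\frac{C}{D^2}\sum_l\big(|A_l|^2+(\operatorname{tr}A_l)^2\big)\le\frac{CL^6}{tD}.\qquad∎$$

#### A.3.3 Repeated integration by parts

Each integration by parts produces a factor $\tau u_i$, which cannot be differentiated. We smooth it before taking the next step, on a finer scale each time. Set
$$t_l=D^{-l/k}\quad(0\le l\le k),\qquad V_l=P_{t_l}\tau\,u_{i_l}\quad(1\le l\le k).$$
On $\mathcal E$ we have $|V_l|\le2L^2$ and $|\nabla V_l|\le2L^2/\sqrt{t_l}$.

Let $\chi_j=\partial^*_{i_{j+1}}\cdots\partial^*_{i_k}\chi$, evaluated at $(U^\top Z,U^\top R)$. Thus $\chi_0=\psi'$ and $\chi_k=\chi$. Since $\Delta'\le L^2$, these functions and their first derivatives are bounded by $CL^C$ on $\mathcal E$. For $\varphi\in\mathcal F_d$, define
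$$F_j=\nabla^j\varphi(X)[V_1,\dots,V_j],\qquad I_j=\mathbb E[F_j\chi_j].$$
The quantity to be bounded is $I_0$. We claim that, for $0\le j<k$,
$$\mathbb E_U\Big[\mathbf 1_{\mathcal E}\sup_{\varphi\in\mathcal F_d}|I_j-I_{j+1}|\Big]\le CL^CD^{-1/(2k)}. \tag{A.4}$$

Fix $U\in\mathcal E$. Put $i=i_{j+1}$ and $v=\Theta u_i$, and introduce the $\mathbb R^N$-valued function
$$\mathcal W=\chi_{j+1}\,\nabla^{j+1}\varphi(X)[V_1,\dots,V_j,\,\cdot\,].$$
By the definition of $\partial_i^*$,
$$I_j=\mathbb E[F_j\chi_{j+1}\;u_i\cdot R]-\Delta'\,\mathbb E[F_j\,\partial_{\rho_i}\chi_{j+1}].$$
The product $F_j\chi_{j+1}$ lies in $H^1$, so (A.2) applies to the first term. We have $\partial_vX=\tau u_i$ and $I_{j+1}=\mathbb E[\mathcal W\cdot V_{j+1}]$. The product rule therefore gives $I_j-I_{j+1}=E_1+E_2+E_3$, where
$$\begin{aligned}
E_1&=\mathbb E\big[F_j\,(\partial_v\chi_{j+1}-\Delta'\,\partial_{\rho_i}\chi_{j+1})\big],\\
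E_2&=\sum_{l=1}^j\mathbb E\big[\chi_{j+1}\,\nabla^j\varphi(X)[V_1,\dots,\partial_vV_l,\dots,V_j]\big],\\
E_3&=\mathbb E\big[\mathcal W\cdot(\tau u_i-P_{t_{j+1}}\tau u_i)\big].
\end{aligned}$$
We bound each term by a quantity that does not involve $\varphi$.

*The term $E_1$.* By the chain rule,
$$\partial_v\chi_{j+1}=\sum_{l=1}^M\Big(\partial_{\lambda_l}\chi_{j+1}\;u_l^\top\tau_{Z,R}u_i+\partial_{\rho_l}\chi_{j+1}\;u_l^\top\tau_{R,R}u_i\Big).$$
Since $\|F_j\|_2\le CL^C$, the Cauchy–Schwarz inequality gives
$$|E_1|\le CL^C\sum_{l=1}^M\Big(\|u_l^\top\tau_{Z,R}u_i\|_2+\|u_l^\top\tau_{R,R}u_i-\delta_{li}\Delta'\|_2\Big).$$
By Lemma 8(i), the right side has $U$-average at most $CL^C/\sqrt D$.

*The term $E_2$.* In the same way, $|E_2|\le CL^C\sum_{l\le j}\|\partial_vV_l\|_2$. For $l\le k-1$ we have $t_lD\ge D^{1/k}$. By Lemma 8(iii), the $U$-average is at most $CL^CD^{-1/(2k)}$.

*The term $E_3$.* When $\mathcal W$ is differentiated, the derivative falls on $\chi_{j+1}$, on $X$, or on one of $V_1,\dots,V_j$. Hence
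$$|\nabla\mathcal W|\le CL^C\Big(|\nabla^{j+2}\varphi(X)|+t_j^{-1/2}\,|\nabla^{j+1}\varphi(X)|\Big).$$
Since $j+2\le k+1$, this gives $\|\nabla\mathcal W\|_2\le CL^Ct_j^{-1/2}$. By self-adjointness of $P_t$ and (T2),
$$|E_3|\le\|\mathcal W-P_{t_{j+1}}\mathcal W\|_2\,\|\tau u_i\|_2\le CL^C\sqrt{t_{j+1}/t_j}=CL^CD^{-1/(2k)}.$$
This proves (A.4).

#### A.3.4 Counting dimensions

It remains to bound $I_k$. Let $\mathbf V=V_1\otimes\dots\otimes V_k$ and $\Sigma=\mathbb E\,\mathbf V\mathbf V^\top$. Neither depends on $\varphi$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $d$ that contains the values of $\nabla^k\varphi$. Then
$$|I_k|=\big|\mathbb E[\chi\,\langle\nabla^k\varphi(X),\Pi\mathbf V\rangle]\big|\le C\langle\Pi,\Sigma\rangle^{1/2}\le C\,d^{1/4}\,|\Sigma|^{1/2}.$$
By Hölder's inequality and Lemma 8(ii) with $p=2k$,
$$\mathbb E_U|\Sigma|^2=\mathbb E_U\,\mathbb E_{\omega,\tilde\omega}\prod_{l=1}^k\big(V_l(\omega)\cdot V_l(\tilde\omega)\big)^2\le CL^{8k}D^{-k}.$$
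Jensen's inequality gives $\mathbb E_U\sup_\varphi|I_k|\le CL^{2k}(d/D^k)^{1/4}$. Adding the $k$ bounds (A.4) proves Theorem 6. ∎

## B Proofs for Section 3

### B.1 The law of the two fields

The following lemma is a central limit theorem for random projections, in the spirit of Diaconis and Freedman (1984).

**Lemma 9.** *Assume A1–A3 and A5. Then $\|(\lambda,\rho)\|_{U,p}$ is bounded for every $p$. If $F$ has polynomial growth and is continuous $P^*$-almost everywhere, then $\mathbb E_U|\mathbb EF(\lambda,\rho)-\mathbb E^*F|\to0$.*

*Proof.* The maps $\Lambda x$ and $r$ are $(C/s)$-Lipschitz and have $L^2$ norm at most $L_0\sqrt D$. By (T1) applied to their norms, and by A2, their $L^p$ norms are $O(\sqrt D)$. Since $\mathbb E_U|U^\top a|^p\le C_p(|a|/\sqrt D)^p$ for fixed $a$, the moments are bounded.

Fix $a,b\in\mathbb R^M$. Write $S=a\cdot\lambda+b\cdot\rho=\sum_ju_j\cdot Y_j$, where $Y_j=a_j\Lambda x+b_jr$. By (A.2),
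$$\mathbb E[Se^{\mathrm itS}]=\mathrm it\,\mathbb E[\Gamma e^{\mathrm itS}],\qquad \Gamma=\sum_{j,l}u_j^\top\tau_{Y_j,Y_l}u_l .$$
By Lemma 8(i) and A2, $\|\Gamma-v\|_{U,2}\to0$, where $v=q|a|^2+\Delta|b|^2$. Integrating the derivative of $e^{vt^2/2}\,\mathbb Ee^{\mathrm itS}$ over $[0,1]$ gives
$$|\mathbb Ee^{\mathrm iS}-e^{-v/2}|\le\tfrac12\,\mathbb E|\Gamma-v|.$$
Fourier inversion and dominated convergence now prove the claim for $F\in C_c^\infty$. So the conditional law of $(\lambda,\rho)$ converges weakly to $P^*$ in probability. The portmanteau theorem, applied along almost surely convergent subsequences, covers bounded $F$. Truncation and the moment bounds cover polynomial growth. ∎

### B.2 Proof of Proposition 3

Let $F=\tilde f(\lambda+\rho)-f_k$, and for the moment define $\partial_i^*$ with $\Delta$ in place of $\Delta_D$. In $L^2(P^*)$, the function $F$ is a limit of finite sums of terms $\pi(\lambda)h_\alpha(\rho/\sqrt\Delta)$, where $\pi$ is a polynomial and $|\alpha|\ge k+1$.

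The polynomial $h_\alpha(\rho/\sqrt\Delta)$ is proportional to $(\partial^*)^\alpha1$. Each term therefore has the form $\partial^*_{i_1}\cdots\partial^*_{i_{k+1}}\chi$ with $\chi$ a polynomial. Multiplying $\chi$ by a smooth cutoff at a large radius changes the term arbitrarily little in $L^2(P^*)$.

So for every $\eta>0$ there is a finite sum $\Psi$ of such terms, with each $\chi\in C_c^\infty$, such that $\mathbb E^*(F-\Psi)^2\le\eta^2$. By Lemma 9,
$$\|y-y_k-\Psi(\lambda,\rho)\|_2\le\eta+o(1)\quad\text{in probability}.$$
Restoring $\Delta_D$ changes $\Psi$ by $o(1)$ uniformly. We then apply Theorem 2 at order $k+1$ to each term. Its bound tends to zero by A2 and the hypothesis on $K$ and $m$. As $\eta$ is arbitrary, (7) follows.

For (8), expand
$$\mathsf{pmse}(\phi)=\tfrac12\|y-y_k\|_2^2+\tfrac12\|\phi-y_k\|_2^2+\mathbb E[(y-y_k)y_k]-\mathbb E[(y-y_k)\phi].$$
By Lemma 9, the first term tends to $\epsilon_k$, the third tends to zero, and $\|y_k\|_2$ converges. The class $\mathcal S(K,m)$ is closed under scaling, so (7) bounds the last term by $o(1)\,(\|\phi-y_k\|_2+\|y_k\|_2)$, uniformly in $\phi$. ∎

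### B.3 Proof of Corollary 4

Let $\bar\ell_a(\lambda)=\mathbb E_\zeta\,\ell_a(\lambda+\sqrt\Delta\,\zeta)$. Each indicator $\mathbf 1\{g(Wx)=a\}$ belongs to $\mathcal S(1,m)$ and has norm at most one. Apply (7) with $k=0$ and $\tilde f=\ell_a$, and sum over $a$. Uniformly in $g$ and $W$,
$$\mathbb E\,\ell_{g(Wx)}(\nu)=\mathbb E\,\bar\ell_{g(Wx)}(\lambda)+o(1)\ge\mathbb E\min_a\bar\ell_a(\lambda)+o(1).$$
Equality holds for the rule $\arg\min_a\bar\ell_a(\lambda)$, which uses $M$ projections. Lemma 9 gives the limit. ∎

### B.4 Proof of Proposition 5

Fix $\varepsilon>0$. Polynomials are dense in Gaussian $L^2$, and $\rho=\nu-\lambda$. So there is a polynomial $P(\lambda,\nu)$, of degree at most $k$ in $\nu$, with $\frac12\mathbb E^*(\tilde f-P)^2\le\epsilon_k+\varepsilon$. By Lemma 9,
$$\limsup\tfrac12\|y-P(\lambda,\nu)\|_{U,2}^2\le\epsilon_k+\varepsilon.$$

If $k=0$, then $P$ does not involve $\nu$ and is already a function of $x$. Otherwise, take $\hat z$ from (9) with $p=2\deg P+2$ and $\eta\le1$, and put $\hat\nu=U^\top\hat z$. Since $\hat z$ does not depend on $U$, we have $\|\hat\nu-\nu\|_{U,p}\le C_p\eta$. Hölder's inequality and Lemma 9 give
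$$\|P(\lambda,\hat\nu)-P(\lambda,\nu)\|_{U,2}\le C_P\,\eta .$$

Substitute (9) into $P(\lambda,\hat\nu)$ and expand. There are $O(D^k)$ terms, each a polynomial of bounded degree in at most $M+k$ linear forms of $x$. Powers of linear forms span the polynomials in any fixed number of variables. Hence $P(\lambda,\hat\nu)$ is a linear combination of $O(D^k)$ functions $(w\cdot x)^j$ with $j$ bounded. The implied constants depend on $\varepsilon$ and $\eta$, but not on $D$ or $U$.

Finally, we use a classical finite-difference argument (see Pinkus, 1999). As $g$ is not a polynomial, for each $j$ there is a point $b$ with $g^{(j)}(b)\ne0$, and
$$(w\cdot x)^j=\lim_{h\to0}\frac1{h^jg^{(j)}(b)}\sum_{l=0}^j(-1)^{j-l}\binom jl\,g(b+lh\,w\cdot x).$$
The limit holds in $L^2$ by dominated convergence. So $P(\lambda,\hat\nu)$ lies in the closure of the networks with activation $g$ and width $O(D^k)$, which is at most $K$ for large $D$. Let $D\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. ∎

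## C Necessity of the assumptions

In the three examples below, $M=1$, $\tilde f=\tanh$, $z=c=(c_1,c')$, and the teacher vector is $(u^1,u')$. In each case $\epsilon_0>0$, yet a student that uses at most two projections has vanishing error.

**The Lipschitz condition cannot be replaced by a condition on the law of the inputs.** Let $\mathcal G(c)=(c_1,\operatorname{sign}(c_1)\,c')$ and $s=1/\log D$. Then $x$ is exactly Gaussian. Only the $(1,1)$ entry of $\Phi$ is non-zero, so $q_D\le1/D$. But $\operatorname{sign}(x_1)\,u'\cdot x'-\nu\to0$ in probability.

**The noise cannot be an arbitrarily small power of $D$.** Let $\pi$ be the projection onto the ball of radius $2\sqrt D$, and take
$$\mathcal G(c)=\frac1{4\sqrt D}\big(c_1,\ \tanh(c_1)\,\pi(c')\big),\qquad s=\frac1D .$$
This generator is centred and $1$-Lipschitz, and again $q_D\le1/D$. With $\tilde x=4\sqrt D\,x$, we have $u'\cdot\tilde x'/\tanh(\tilde x_1)-\nu\to0$ in probability.

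**The teacher cannot be arbitrary.** In Example 1, take $A=I$, a non-affine bi-Lipschitz $\sigma$, and the teacher vector $e_1$. Then $\sigma^{-1}(x_1)-\nu\to0$ in probability.
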